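# Worst-Case Watermark Detection with an Unknown Prompt: An Equivalence with Black-Box Function Inversion at Low Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Next token probabilities improve watermark detection, but they depend on a prompt that the detector does not see. Li, Li, and Zhang (2025) search an instruction set of $K$ prompts exhaustively and ask whether a cheaper method, such as a trained inverse model, can replace the search. We answer this question in the worst case over language models, counting model calls and bits retained from training. We consider unedited texts generated by exponential minimum sampling from a prompt in the set. The texts have length $n=K^{o(1)}$ and min-entropy at least $h$, where $\sqrt{\log K}\ll h=O(\sqrt n)$.

Without training, the optimal limiting power with $\rho K$ calls is exactly $\rho+(1-\rho)\beta_0$, where $\beta_0$ is the power of an explicit test that never consults the model. With training, three tasks need the same memory and calls up to factors $K^{o(1)}$: exceeding $\beta_0$ by a constant, attaining power tending to one, and inverting arbitrary functions on $K$ points. In particular, $K^{0.49}$ bits and $K^{0.49}$ calls give no asymptotic gain, whereas $K^{0.76}$ of each give power tending to one.

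## 1 INTRODUCTION

A watermark makes the output of a large language model (LLM) depend on a secret key. Under exponential minimum sampling (EMS; Aaronson, 2023), the dependence arises only where the model has a real choice of token. In a low-entropy text such positions are rare, and a detector that cannot locate them accumulates noise from all the others.

Li, Li, and Zhang (2025) locate these positions through the next token probabilities (NTPs). They derive a likelihood ratio test for known NTPs and show that it can succeed where the unweighted test may fail. To estimate the NTPs, they evaluate the text under every prompt in an instruction set and keep the most likely prompt. Their first open problem is to reduce the cost of this step, for which they suggest in-context learning and model inversion (Morris et al., 2024).

We study how far the cost can be reduced if the guarantee must hold for every LLM with a given min-entropy. The detector may be trained with unlimited access to the LLM. It retains $S$ bits and makes $Q$ calls once the text arrives. The text is unedited, the true prompt belongs to the instruction set, and the entropy lies in the range stated in the abstract.

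Without training, we find that nothing improves on examining as many prompts as the budget allows and otherwise using an NTP-free test. With training, the problem is equivalent to function inversion with preprocessing, the problem behind time–memory trade-offs in cryptanalysis. Thus a small uniform gain over the NTP-free test can be turned into full power at a cost of only $K^{o(1)}$.

### 1.1 Related Works and Contributions

Christ et al. (2024) construct a watermark that is detectable without the prompt once the empirical entropy is sufficiently large compared with $\sqrt n$. For EMS, Li et al. (2024) derive minimax scores when every NTP vector is bounded away from a point mass, and Ma (2026) averages the likelihood over priors on NTP vectors. Sander et al. (2026) weight tokens using an auxiliary model. Chai and Wang (2026) study the value of the full key for estimating watermark proportions.

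The closest lower bound is due to Lattimore (2026). He gives nearly matching bounds on the text length needed by detectors with no access to the model, when the NTP vectors are independent draws from a symmetric prior. His lower bound covers all sequential unbiased schemes. We use a prior of this type and treat only EMS. In return, we obtain the exact limiting power under an entropy constraint, and we allow the detector to call the LLM and to train on it. We know of no earlier trade-off between these resources and detection power.

Function inversion with preprocessing goes back to Hellman (1980). Yao (1990) proved the standard lower bound, and Fiat and Naor (1991) and Golovnev et al. (2023) gave algorithms for arbitrary functions. The gap between them remains open (Naor and Sieradzki, 2026). Corrigan-Gibbs and Kogan (2019) relate the problem to substring search and to circuit lower bounds.

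Several of our tools are borrowed. The relation between the Gumbel score and surprisal was used for watermarking by Fu et al. (2024). Our predictors are the halving algorithm (Littlestone, 1988) and a randomized variant (cf. Maass, 1991). Candidate texts come from arithmetic sampling (Vilnis et al., 2023). Binary search through inversion follows Golovnev et al. (2023) and Aronov et al. (2024). We also use salting (Dodis et al., 2017) and the multi-instance method (see Chung et al., 2020).

Under Assumption 1 below, our contributions are the following.

- We determine the exact limiting minimax power of untrained detectors for every call budget (Theorems 1 and 2).
- We reduce trained detection to function inversion and conversely (Theorems 3 and 4). This gives an unconditional lower bound and a detector whose memory and calls are both polynomially smaller than $K$.
- We show that the condition $h\gg\sqrt{\log K}$ cannot be dropped. We also show that the overhead $\exp(\Theta(\sqrt{\log K}))$ in our reduction is needed when training does not use the key (Theorem 5).

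Section 2 defines the problem and treats detection without NTPs. Section 3 builds a test from a next-token predictor. Section 4 establishes the equivalence, Section 5 examines its sharpness, and Section 6 lists open questions. All proofs are in Appendix A.

## 2 WATERMARK DETECTION WITH A BUDGET

### 2.1 Problem Setups

Identify the vocabulary with $[V]$, where $V\ge2$, and the instruction set with $[K]$. A *response law* $P$ assigns an NTP vector $\mu(\cdot\mid u)$ to each string $u$ of length less than $n$. We write $P(u)$ for the probability that the response begins with $u$. The law has *min-entropy at least $h$* if $P(y)\le e^{-h}$ for all $y\in[V]^n$.

An LLM is a list $(P_1,\dots,P_K)$ of response laws. Any such list comes from one autoregressive model whose prompts are distinct strings of equal length. Let $\mathcal M(h)$ be the class of LLMs in which every $P_z$ has min-entropy at least $h$.

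The key consists of independent variables $\xi_{ik}\sim\mathrm{Unif}[0,1]$. We work with the standard Gumbel variables $G_{ik}=-\log(-\log\xi_{ik})$, which have variance $\pi^2/6$. With $\mu_i=\mu(\cdot\mid y_{1:i-1})$, EMS outputs

$$y_i=\arg\max_k\{G_{ik}+\log\mu_i(k)\}.$$

Put $p_i=\mu_i(y_i)$ and $I_i=\sum_{j\le i}\log(1/p_j)$.

**Definition 1.** An *$(S,Q)$-detector* has two stages, which share random coins $\omega$ independent of the LLM, the text and the key.

- *Training* sees the entire LLM and the key, and outputs a memory of $S$ bits. The detector is *key-blind* if training does not use the key.
- *Testing* receives the memory, the text and the key, and makes at most $Q$ adaptive calls. A call specifies $z\in[K]$ and $x\in[V]^n$, and returns all $n$ NTP vectors of $P_z$ along $x$.

Other computation is not charged. The detector has *level $\alpha$* if, for every LLM and every fixed text, it rejects with probability at most $\alpha$ over the key and the coins.

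The *worst-case power* is the infimum, over LLMs in $\mathcal M(h)$ and prompts $z$, of the rejection probability on the EMS response to $z$. Let $\beta^*(S,Q)$ be its supremum over $(S,Q)$-detectors of level $\alpha$. Let $\beta^\circ(S,Q)\le\beta^*(S,Q)$ be the supremum over key-blind ones.

**Remark 1.** The exhaustive search of Li, Li, and Zhang (2025) is a $(0,K)$-detector, and the weights of an inverse model count toward $S$. In our lower bounds, every context other than a prompt followed by a partial response can be given a fixed NTP vector. A forward pass on any string then reveals no more than one call. The bounds therefore also cover in-context learning with the same LLM.

Fix $\alpha\in(0,1)$ and put $\sigma_n^2=\frac{\pi^2}{6}(1-\frac1V)\,n$. Limits are taken as $n\to\infty$, and $V,K,h,S,Q$ may depend on $n$.

**Assumption 1.** We have $\log n=o(\log K)$, $h/\sqrt{\log K}\to\infty$, and $h/\sigma_n\to\tau\in[0,\infty)$.

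With $\Phi$ the standard normal distribution function, define

$$\beta_0=\Phi\big(\tau-\Phi^{-1}(1-\alpha)\big).$$

### 2.2 Detection Without NTPs

Our tests compare the key at the observed token with the key at other tokens. Such a comparison equals the surprisal plus a centered error.

**Lemma 1.** Let $y$ be one EMS draw from $\mu$, and fix a token $a$. Then

$$G_y-G_a=\log(1/\mu(y))+D,\qquad \mathbb E D=0,\qquad \mathbb E D^2\le10\,(1-\mu(a)).$$

The next lemma supplies a least favorable prior.

**Lemma 2.** Suppose $h\to\infty$ and $h/\sigma_n\to\tau<\infty$. For large $n$ there is a distribution $\Pi$ on response laws of min-entropy at least $h$ with the following property. Let $\mathbb P_1$ be the law of $(y,G)$ when $y$ is generated by EMS from $P\sim\Pi$. Under $\mathbb P_0$, let $y$ be uniform and independent of $G$. Then

$$\sup\{\mathbb E_1\psi:\ 0\le\psi\le1,\ \mathbb E_0\psi\le\alpha\}\le\beta_0+o(1).$$

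If $\tau=0$, then $\mathrm{TV}(\mathbb P_1,\mathbb P_0)\to0$.

Consider the statistic

$$T_0=\sum_{i=1}^n\Big(G_{i,y_i}-\frac1V\sum_{k=1}^VG_{ik}\Big).\tag{1}$$

Its null distribution is the same for every text.

**Theorem 1.** Suppose $h\to\infty$, $h/\sigma_n\to\tau<\infty$ and $\alpha_n\to\alpha$. The test that rejects when $T_0$ exceeds its null $1-\alpha_n$ quantile has worst-case power tending to $\beta_0$. Moreover, $\beta^*(0,0)\to\beta_0$.

Since $\mathcal M(h)$ shrinks as $h$ grows, this test has power tending to one whenever $h/\sqrt n\to\infty$. At a fixed level, NTPs can therefore improve the limiting worst-case power only when $h$ is at most of order $\sqrt n$.

## 3 METHODOLOGY

### 3.1 A Test Based on Prediction Mistakes

A *predictor* produces a guess $\hat y_i$ from $y_{1:i-1}$, the coins and the LLM, without using the key. Position $i$ is a *mistake* if $\hat y_i\ne y_i$. Given an integer $L\ge1$, let $\nu$ be the position of the $L$th mistake, or $n$ if there are fewer mistakes. Define

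$$T=\sum_{i=1}^{\nu}\big(G_{i,y_i}-G_{i,\hat y_i}\big).\tag{2}$$

Correct guesses contribute zero, so the noise depends on $L$ and not on $n$.

**Lemma 3.** Let $0<r\le h$, and reject when $T>r/2$.

(i) The test has level $14L/r^2$.

(ii) Let $P_z$ have min-entropy at least $h$. Suppose that on each fixed string $u$ with $P_z(u)\ge e^{-r}$, the predictor makes $L$ or more mistakes with probability at most $\delta$. Then the power against prompt $z$ is at least $1-\delta-40L/r^2$.

The predictor need not identify the prompt or estimate any probability accurately. It only has to perform well until the text has accumulated $r$ nats of surprisal.

### 3.2 Detection Without Training

**Theorem 2.** Under Assumption 1, if $Q/K\to\rho\in[0,1]$, then

$$\beta^*(0,Q)\to\rho+(1-\rho)\beta_0.$$

An untrained detector thus needs $(1-o(1))K$ calls for its worst-case power to tend to one. Even the leading constant in the cost of exhaustive search cannot be improved.

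## 4 TRAINED DETECTORS AND FUNCTION INVERSION

**Definition 2.** An *$(S,Q)$-inverter on $[K]$* has two stages with shared coins. The first reads an arbitrary $f:[K]\to[K]$ and outputs $S$ bits. The second receives these bits and a target $u$, and evaluates $f$ at most $Q$ times. For every $f$ and every $u$ in its image, it must return a preimage with probability at least $2/3$.

Throughout, $C$ denotes an absolute constant. The first reduction shows that any fixed gain over (1) yields an inverter.

**Theorem 3.** Let Assumption 1 hold and fix $\varepsilon>0$. For all large $n$, if $\beta^*(S,Q)\ge\beta_0+\varepsilon$, then there is a $(BS,BQ)$-inverter on $[K]$ with $B=C\varepsilon^{-2}\log^2K$.

The converse faces an obstacle. Without the key, the text is not a function of the prompt, and each prompt has at least $e^h$ responses. Lemma 3 lets us restrict attention to the first $O(\sqrt{\log K})$ nats of each response, which leaves only $K^{1+o(1)}$ candidates.

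**Theorem 4.** Let $K\ge2$ and $\varepsilon\in(0,1/2]$, and suppose

$$r:=35\varepsilon^{-1}\sqrt{\log K}\le\min\{h,\log K\}.$$

Given an $(S,Q)$-inverter on $[K]$, there is a key-blind $(BS,B(Q+1))$-detector with level $\varepsilon$ and worst-case power at least $1-\varepsilon$ on $\mathcal M(h)$, where

$$B=Ce^{r}n^2\log^2(nK).$$

Together, the two reductions give our main result.

**Corollary 1.** Let Assumption 1 hold and let $S,Q\ge1$. Call a budget *comparable* if it has the form $(SK^{o(1)},QK^{o(1)})$. The following are equivalent.

(a) For some comparable budget, $\liminf\beta^*>\beta_0$.

(b) For some comparable budget, an inverter on $[K]$ exists for all large $n$.

(c) For some comparable budget, $\beta^\circ\to1$.

Known bounds for inversion now transfer to detection.

**Corollary 2.** Under Assumption 1, the following hold.

(i) If $(S+1)(Q+1)=o(K/\log^4K)$, then $\beta^*(S,Q)\to\beta_0$.

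(ii) If $s,q\in(0,1)$ are fixed and satisfy $3s+q>3$ or $s+q>3/2$, then $\beta^\circ(K^s,K^q)\to1$.

**Example 1.** Take $K=2^b$, $n=b^2$ and $h=b^{3/4}$, so that $\beta_0=\alpha$. An untrained detector with enough calls to examine half of the prompts has optimal limiting power $(1+\alpha)/2$. A trained detector with $2^{0.49b}$ bits and $2^{0.49b}$ calls is, in the worst case, asymptotically no better than rejecting at random. With $2^{0.76b}$ of each, the power tends to one uniformly over $\mathcal M(h)$.

## 5 SHARPNESS OF THE CONDITIONS

The quantity $\sqrt{\log K}$ appears both in Assumption 1 and in the overhead of Theorem 4. It is needed in both places.

**Theorem 5.**

(i) If $K\to\infty$ and $h=o(\sqrt{\min\{n,\log K\}})$, then $\beta^*(S,Q)\to\alpha$ for all budgets.

(ii) Let Assumption 1 hold with $\tau=0$. If $Q\le K^{1/4}$ and $(S+1)(Q+1)\le K\exp(o(\sqrt{\log K}))$, then $\beta^\circ(S,Q)\to\alpha$.

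A lookup table is a $(K\lceil\log_2K\rceil,0)$-inverter. By (ii), the factor $B$ in Theorem 4 therefore cannot be replaced by $\exp(o(\sqrt{\log K}))$ for any fixed $\varepsilon<1/2$. When $\log n=O(\sqrt{\log K})$, our value of $\log B$ has the optimal order.

## 6 DISCUSSION

We have not located the threshold between the two parts of Corollary 2. By Corollary 1, doing so amounts to determining the time–memory exponents of function inversion. Any polynomial improvement for either problem carries over to the other.

Our lower bounds use random LLMs with long descriptions, and they count calls and memory only. They leave room for model inversion to exploit the structure of a particular network. Our upper bounds allow expensive training and have large constants, and we have not tested them numerically.

The positive results require unedited text and a true prompt inside the instruction set. It remains open whether the equivalence persists under insertions and deletions, or when the set contains only an approximation to the prompt.

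## A PROOFS OF THE MAIN RESULTS

The lemmas are proved after the theorems and do not depend on them.

**Proof of Theorem 1.** Under the null, $T_0$ is a sum of $n$ i.i.d. centered variables with total variance $\sigma_n^2\ge\pi^2n/12$. Their fourth moments are bounded uniformly in $V$ by Minkowski's inequality. Hence $T_0/\sigma_n\Rightarrow N(0,1)$, and the critical value is $\sigma_n(\Phi^{-1}(1-\alpha)+o(1))$.

Under the alternative, let $a_i$ be a most likely token of $\mu_i$. It is determined by $y_{1:i-1}$. Applying Lemma 1 at each position gives

$$T_0=I_n+\sum_iD_i+Z,\qquad Z=\sum_i\Big(G_{i,a_i}-\frac1V\sum_kG_{ik}\Big),$$

where the $D_i$ are martingale differences. Each row $G_i$ is exchangeable and independent of the past, so $Z$ has exactly the null law of $T_0$.

The process $U_i=\sum_{j\le i}(1-\mu_j(a_j))$ is predictable and nondecreasing. It satisfies $U_n\le I_n$, because $1-\mu_j(a_j)\le1-p_j\le\log(1/p_j)$. By Lemma 1,

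$$\mathbb E\Big(\sum_iD_i\mathbf 1\{U_i\le n^{3/4}\}\Big)^2\le10n^{3/4},\qquad \mathbb E\Big(\sum_iD_i\Big)^2\le10n.$$

With probability $1-o(1)$, uniformly over the class, these two sums are at least $-n^{0.4}$ and $-n^{0.6}$ respectively. Treating $U_n\le n^{3/4}$ and $U_n>n^{3/4}$ separately, we obtain for large $n$

$$I_n+\sum_iD_i\ge\min\{h-n^{0.4},\ n^{3/4}-n^{0.6}\}=h-n^{0.4}.$$

The power is therefore at least $\beta_0-o(1)$. Lemma 2 gives the matching upper bound for every test based on $(y,G)$ alone. Continuity of $\beta_0$ in $\alpha$ covers levels $\alpha_n\to\alpha$. □

**Proof of Theorem 2.** We may assume $Q\le K$: for $Q\ge K$ the upper bound is trivial, and the construction uses at most $K$ calls.

*Upper bound.* Draw $P_1',\dots,P_K',P^*$ independently from $\Pi$, and draw $z$ uniformly from $[K]$. Let $M'=(P_1',\dots,P_K')$, and let $M$ be $M'$ with entry $z$ replaced by $P^*$. Generate $y$ from $P^*$. Then $y$ is a watermarked response of $M\in\mathcal M(h)$.

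Consider a dummy run of the detector in which calls are answered by $M'$. Its rejection probability given $(y,G)$ is a test with $\mathbb P_0$-mean at most $\alpha$. By Lemma 2, the dummy run accepts with probability at least $1-\beta_0-o(1)$.

The dummy run is independent of $z$, so conditionally on it, prompt $z$ is called with probability at most $Q/K$. If $z$ is not called, the real run is identical. The power is thus at most $1-(1-\beta_0)(1-Q/K)+o(1)$.

*Lower bound.* Choose a uniformly random set $\mathcal Z$ of $Q$ prompts and call each on $y$. Put $W(u)=\sum_{z\in\mathcal Z}P_z(u)$ and predict

$$\hat y_i=\arg\max_aW(y_{1:i-1}a).$$

The mass $W$ starts at $Q\le K$, never increases, and is at least halved by each mistake. So if $z\in\mathcal Z$ and $P_z(u)\ge e^{-h}$, there are fewer than $L=\lfloor\log_2(Ke^h)\rfloor+1$ mistakes on $u$.

Apply Lemma 3 with $r=h$ and $\delta=0$, noting that $L/h^2\to0$. The resulting test has level $\alpha'=14L/h^2=o(1)$, and it has power $1-o(1)$ given $z\in\mathcal Z$. Reject if either this test or the test (1) at level $\alpha-\alpha'$ rejects. The set $\mathcal Z$ is independent of $(y,G)$, so Theorem 1 gives power at least $\rho+(1-\rho)\beta_0-o(1)$. □

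**Proof of Theorem 3.** Take a level-$\alpha$ detector with worst-case power at least $\beta_0+3\varepsilon/4$. Let $n$ be large enough that the bound in Lemma 2 is at most $\beta_0+\varepsilon/4$.

*Step 1: deciding membership in an image.* Let $g:[K]\to\mathcal U$, where $\mathcal U$ is any finite set. The shared coins consist of independent laws $R_u\sim\Pi$ for $u\in\mathcal U$, a key $G$, and the detector's coins $\omega$. Define

$$M_g=(R_{g(1)},\dots,R_{g(K)})\in\mathcal M(h).$$

In preprocessing, train the detector on $M_g$ and $G$ and store its memory. Given a target $u$, generate $y$ from $R_u$ with key $G$ and run the detector on $(y,G)$. Generating $y$ needs no evaluation of $g$, and each call needs one.

If $u=g(z)$ for some $z$, then $y$ is the watermarked response of $M_g$ to $z$. The detector rejects with probability at least $\beta_0+3\varepsilon/4$.

If $u$ is outside the image, then $(y,G)$ has law $\mathbb P_1$ and is independent of $(M_g,\omega)$. Let $\psi(y,G)$ be the rejection probability averaged over $(M_g,\omega)$, including any use of $G$ in training. The level condition gives $\mathbb E_0\psi\le\alpha$. The detector therefore rejects with probability at most $\beta_0+\varepsilon/4$.

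Let $d=\lceil\log_2K\rceil$. Use $O(\varepsilon^{-2}\log K)$ independent copies of this construction, and report membership when the fraction of rejections exceeds $\beta_0+\varepsilon/2$. By Hoeffding's inequality, the error on each fixed target is at most $1/(3d)$.

*Step 2: finding a preimage.* Given $f$, apply Step 1 to the functions

$$g_k(z)=\big(f(z),\ \text{first $k$ bits of }z-1\big),\qquad k=1,\dots,d.$$

For a target $u$, choose bits $v_1,\dots,v_d$ in turn, setting $v_k=0$ exactly when $(u,v_{1:k-1}0)$ is reported to lie in the image of $g_k$. If all answers are correct, $v$ encodes the least preimage of $u$. The $d$ queries of the error-free run depend only on $f$ and $u$, so a union bound gives success probability at least $2/3$. In total we use $O(\varepsilon^{-2}\log^2K)$ copies of the detector. □

**Proof of Theorem 4.**

*Step 1: membership for arbitrary ranges.* Let $g:[K]\to\mathcal U$ with $\mathcal U$ finite. Draw a uniformly random map $H:\mathcal U\to[K]$ from the shared coins. Given $t\in\mathcal U$, invert $H\circ g$ at $H(t)$, and report membership only if the output $z$ satisfies $g(z)=t$.

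There are no false positives. If $t$ is in the image, then with probability at least $(1-1/K)^{K-1}\ge1/e$ no other image point has the same hash. So we succeed with probability at least $2/(3e)$. Independent repetition gives error at most $\eta$, using $O(S\log(1/\eta))$ bits and $O((Q+1)\log(1/\eta))$ evaluations of $g$.

*Step 2: candidates.* Let $J=\lceil e^r\rceil$ and $N=KJ$. Since $r\le\log K$, we have $\log N\le3\log K$. For each $z$, partition $[0,1)$ into half-open intervals of lengths $P_z(x)$, with $x\in[V]^n$ in lexicographic order. For $j\in[J]$, let $c(z,j)$ be the string whose interval contains $(j-1)/J$. It can be computed token by token with $n$ calls.

The extensions of a prefix $u$ occupy an interval of length $P_z(u)$. Hence every $u$ with $P_z(u)\ge e^{-r}$ is a prefix of some $c(z,j)$.

*Step 3: an ideal predictor.* Use the shared coins to assign the ranks $0,\dots,N-1$ to the pairs $(z,j)$ uniformly at random. Given a prefix, predict the next token of the lowest-ranked candidate that extends it. The prediction is arbitrary if no candidate does.

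Fix a prefix $u$ of some candidate. Let $\mathcal C_i$ be the set of pairs whose candidate extends $u_{1:i}$. These sets are nested and nonempty. A mistake occurs at $i$ exactly when the lowest-ranked member of $\mathcal C_{i-1}$ is outside $\mathcal C_i$. The expected number of mistakes on $u$ is therefore

$$\sum_i\Big(1-\frac{|\mathcal C_i|}{|\mathcal C_{i-1}|}\Big)\le\sum_i\log\frac{|\mathcal C_{i-1}|}{|\mathcal C_i|}\le\log N.$$

Set $L=\lceil9\varepsilon^{-1}\log K\rceil\le10\varepsilon^{-1}\log K$. By Markov's inequality, $L$ or more mistakes occur with probability at most $\varepsilon/3$.

*Step 4: implementation.* Write ranks with $d=\lceil\log_2N\rceil$ bits. For $j\in[J]$, $0\le i<n$ and $k\in[d]$, define

$$g_{j,i,k}(z)=\big(c(z,j)_{1:i},\ \text{first $k$ bits of the rank of }(z,j)\big).$$

Training builds the structure of Step 1 for each of these $Jnd$ functions, with $\eta=\varepsilon/(3Jnd)$. It does not use the key.

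Given a prefix $u$ of length $i$, choose $v_1,\dots,v_d$ in turn. Set $v_k=0$ exactly when $(u,v_{1:k-1}0)$ is reported to lie in the image of $g_{j,i,k}$ for some $j$. If some candidate extends $u$ and all answers are correct, then $v$ is the lowest rank of such a candidate. Compute the candidate of rank $v$ and predict its next token. If $v$ is not a valid rank, predict token 1.

For a fixed string and fixed ranks, the error-free run asks at most $Jnd$ predetermined membership questions. They are all answered correctly with probability at least $1-\varepsilon/3$. Thus the hypothesis of Lemma 3(ii) holds with $\delta=2\varepsilon/3$.

*Step 5: errors and costs.* We have $L/r^2\le10\varepsilon/35^2<\varepsilon/120$. Lemma 3 gives level at most $\varepsilon$ and power at least $1-\varepsilon$.

The hypothesis $r\le\log K$ implies $d=O(\log K)$ and $\log(1/\eta)=O(\log(nK))$. There are $Jnd$ structures, and each is queried at most once. Each evaluation of a function $g_{j,i,k}$ costs at most $n$ calls. Computing the selected candidates costs at most $n^2$ further calls. These totals give the stated value of $B$. □

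**Proof of Theorem 5.** Rejecting at random has power $\alpha$, so only upper bounds are needed.

*A short initial segment.* Let $m\le\frac12\log_2K$, and let $r\to\infty$ with $r=o(\sqrt m)$. Apply Lemma 2 with vocabulary $\{1,2\}$, length $m$, min-entropy $r$ and $\tau=0$. Draw $R_1,\dots,R_K$ independently from the resulting prior.

Given the key, the $K$ responses are i.i.d. from $\mathbb P_1(\cdot\mid G)$, which is supported on $2^m$ strings. The response to a uniform prompt follows their empirical distribution. By Cauchy–Schwarz, the expected total variation distance between these two distributions is at most

$$\frac12\sum_{u\in\{1,2\}^m}\sqrt{\frac{\mathbb P_1(u\mid G)}K}\le\frac12\sqrt{\frac{2^m}K}\to0.$$

We can therefore fix $R_1,\dots,R_K$, each of min-entropy at least $r$, with the following property.

> (∗) For a uniform prompt, the law of $(y_{1:m},G)$ is within $o(1)$ in total variation of a law under which the text and the key are independent.

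*(i)* Take $m=\min\{n,\lfloor\frac12\log_2K\rfloor\}$, and choose $r\ge h$ as above. Let prompt $z$ follow $R_z$ and then repeat token 1. This is a single LLM in $\mathcal M(h)$. On it, any detector is a level-$\alpha$ test of $(y,G)$. By (∗), its power averaged over prompts is at most $\alpha+o(1)$.

*(ii)* Write $(S+1)(Q+1)\le Ke^{w}$ with $0\le w=o(\sqrt{\log K})$. Take

$$m=\lfloor\tfrac12\log_2K\rfloor,\qquad r=w+(\log K)^{1/4},\qquad k=(S+1)\lceil(\log K)^{1/4}\rceil.$$

Assumption 1 gives $m=o(n)$. For each $z\in[K]$ and $u\in\{1,2\}^m$, draw an independent *block* $R_{z,u}$ from the prior of Lemma 2 with length $n-m$ and min-entropy $h$. On prompt $z$, the random LLM $M$ first generates $u$ from $R_z$ and then follows $R_{z,u}$. Contexts not covered by this rule get a fixed NTP vector. Then $M\in\mathcal M(h)$, and each call involves at most one block.

Fix the coins $\omega$ and a memory string $a$. A *round* draws a uniform prompt $z$, independent keys $G$ and $G'$, and a fair bit. It generates $y$ with $G$, and gives the detector $(y,G)$ or $(y,G')$ according to the bit. The detector *wins* if it rejects in the first case or accepts in the second. Let $s_a(M)$ be the probability of winning.

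Play $k$ rounds with the same $M$. After each round, reveal its random draws and all blocks that were used. Condition on the history before some round. At most $k(Q+1)$ blocks have been revealed, and the others are still independent draws from the prior.

Compare this round with a dummy round in which the last $n-m$ tokens come from a fresh independent law $R^*$. If block $(z,y_{1:m})$ is unrevealed, replacing it by $R^*$ turns the dummy round into a real one. The two outcomes then agree unless the dummy round calls prompt $z$. We use three bounds.

- The block $(z,y_{1:m})$ has already been revealed with probability at most $k(Q+1)e^{-r}/K=o(1)$.
- Given $M$, $R^*$, both keys and the bit, the dummy text takes at most $2^m$ values. So the called prompts lie in a set of size at most $2^mQ$ that is independent of $z$. Prompt $z$ is called with probability at most $K^{-1/4}$.
- In the dummy round, $(y,G,G')$ is independent of $M$. By (∗) and Lemma 2, the laws of $(y,G)$ and $(y,G')$ differ by $o(1)$ in total variation. The dummy round is won with probability at most $1/2+o(1)$.

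These bounds are uniform in the history, $a$ and $\omega$. The probability of winning all $k$ rounds thus satisfies $\mathbb E\,s_a(M)^k\le(1/2+o(1))^k$. By Jensen's inequality,

$$\mathbb E\max_as_a(M)\le\Big(\sum_a\mathbb E\,s_a(M)^k\Big)^{1/k}\le2^{S/k}\big(\tfrac12+o(1)\big)=\tfrac12+o(1).$$

The memory of a key-blind detector depends only on $(M,\omega)$, so such a detector wins a round with probability at most $1/2+o(1)$. If it has level $\alpha$ and worst-case power $\beta$, it wins with probability at least $(\beta+1-\alpha)/2$. Hence $\beta\le\alpha+o(1)$. □

**Proof of Lemma 1.** The variable $X=\max_k\{G_k+\log\mu(k)\}$ is standard Gumbel, and $G_y=X+\log(1/\mu(y))$. So $D=X-G_a$ has mean zero.

Put $b=1-\mu(a)$. If $b=0$, then $D=0$. Otherwise, separating token $a$ from the others gives

$$D=\max\{\log(1-b),\ \log b+\Lambda\},$$

where $\Lambda$ is a difference of two independent standard Gumbel variables and hence standard logistic.

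For $t>0$ we have $P(D>t)=b/(b+e^t)\le be^{-t}$, so $\mathbb E D_+^2\le2b$. If $b\le1/2$, then $D_-^2\le\log^2(1-b)\le4b^2\le2b$. If $b>1/2$, then $P(D<-t)\le1/(1+be^t)\le2e^{-t}$, so $\mathbb E D_-^2\le4\le8b$. □

**Proof of Lemma 2.** Let $H_2$ denote binary entropy in nats. Put $A=\log h$, $\ell=\lceil h/\log2\rceil$ and $m=n-\ell\sim n$. Define

$$\kappa=\int_{-A}^{A}H_2\Big(\frac{e^\theta}{1+e^\theta}\Big)\,d\theta\ \longrightarrow\ \int_0^1\frac{H_2(p)}{p(1-p)}\,dp=\frac{\pi^2}{3},\qquad \gamma=\frac{2A(h+h^{3/4})}{m\kappa}.$$

Since $h=O(\sqrt n)$, we have $\gamma\to0$.

*The prior.* Draw $\mu_1,\dots,\mu_n$ independently as follows. With probability $1-\gamma$, take a point mass at a uniform token. With probability $\gamma$, take a uniform pair of distinct tokens, with log odds $\theta\sim\mathrm{Unif}[-A,A]$ between them.

The response law uses $\mu_i$ at position $i$, with one exception. If the first $m$ tokens have probability greater than $e^{-h}$, the last $\ell$ tokens are uniform on $\{1,2\}$. Every law obtained in this way has min-entropy at least $h$.

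Under $\mathbb P_1$ the first $m$ surprisals are i.i.d. Their sum has mean $m\gamma\kappa/(2A)=h+h^{3/4}$. Since $x\log^2x\le1$ on $(0,1]$, its variance is at most $2m\gamma=O(h\log h)$. By Chebyshev's inequality, the exception occurs with probability $o(1)$. We may therefore ignore it, at a cost of $o(1)$ in total variation.

*The likelihood ratio.* Write $[x]_A$ for $x$ clipped to $[-A,A]$. Given the key and the pair $\{a,b\}$, averaging over $\theta$ shows that token $a$ is selected with probability $\frac12+[G_{ia}-G_{ib}]_A/(2A)$. Each unordered pair has probability $2/(V(V-1))$. The likelihood ratio against $\mathbb P_0$ is thus

$$\mathcal L_n=\prod_{i=1}^n(1+tW_i),\qquad W_i=\frac1{V-1}\sum_{b\ne y_i}[G_{i,y_i}-G_{ib}]_A,\qquad t=\frac\gamma A\sim\frac{6h}{\pi^2n}.$$

Under $\mathbb P_0$ the $W_i$ are i.i.d. and centered, and $|tW_i|\le\gamma$. By Minkowski's inequality, removing the clipping changes $W_i$ in $L^2$ by at most $\|\Lambda-[\Lambda]_A\|_2\to0$, where $\Lambda$ is standard logistic. Consequently,

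$$\mathbb E_0W_i^2=\frac{\pi^2}{6}\cdot\frac V{V-1}+o(1),\qquad nt^2\,\mathbb E_0W_i^2\to\tau^2.$$

If $\tau=0$, then $\mathbb E_0\mathcal L_n^2=(1+t^2\mathbb E_0W_1^2)^n\to1$, which gives both claims.

If $\tau>0$, the Lindeberg theorem gives $\sum_itW_i\Rightarrow N(0,\tau^2)$. Also $\sum_it^2W_i^2\to\tau^2$ in probability, since its variance is $O(\gamma^2)$. Expanding the logarithm shows that $\mathcal L_n\Rightarrow\mathcal L=\exp(\tau Z-\tau^2/2)$ with $Z$ standard normal.

Let $c$ be the $1-\alpha$ quantile of $\mathcal L$. Every test with $\mathbb E_0\psi\le\alpha$ satisfies

$$\mathbb E_0[\psi\mathcal L_n]\le c\alpha+\mathbb E_0(\mathcal L_n-c)_+=c\alpha+1-\mathbb E_0\min\{\mathcal L_n,c\}.$$

The right side converges to $c\alpha+\mathbb E(\mathcal L-c)_+=\mathbb E[\mathcal L\,\mathbf 1\{\mathcal L>c\}]=\beta_0$. □

**Proof of Lemma 3.**

(i) Fix the text and the coins. Then $T$ is a sum of at most $L$ independent standard logistic variables, each of variance $\pi^2/3$. Chebyshev's inequality gives $P(T>r/2)\le4\pi^2L/(3r^2)\le14L/r^2$.

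(ii) Given the coins, $\hat y_i$ and the event $\{i\le\nu\}$ are determined by the first $i-1$ rows of the key. Lemma 1 gives $T=I_\nu+\sum_{i\le\nu}D_i$ with martingale differences $D_i$, and

$$\mathbb E\Big(\sum_{i\le\nu}D_i\Big)^2\le10\,\mathbb E\sum_{i\le\nu}(1-\mu_i(\hat y_i))=10\,\mathbb E\sum_{i\le\nu}\mathbf 1\{y_i\ne\hat y_i\}\le10L.$$

Hence $P(T\le r/2)\le P(I_\nu<r)+40L/r^2$.

Suppose $I_\nu<r$. Since $I_n\ge h\ge r$, we have $\nu<n$. So at least $L$ mistakes occur on the longest prefix $u$ of $y$ with $P_z(u)\ge e^{-r}$. This prefix is independent of the coins, and therefore $P(I_\nu<r)\le\delta$. □

**Proof of Corollary 1.** Theorem 3 gives (a)⇒(b).

For (b)⇒(c), apply Theorem 4 with $\varepsilon\to0$ so slowly that $r=o(\min\{h,\log K\})$. Assumption 1 permits this choice and gives $B=K^{o(1)}$. The level $\varepsilon$ is eventually below $\alpha$.

Finally, (c)⇒(a) holds because $\beta^*\ge\beta^\circ$ and $\beta_0<1$. □

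**Proof of Corollary 2.**

(i) Every $(S',Q')$-inverter satisfies $(S'+1)(Q'+1)\ge K/3$. This is a form of Yao's bound, and we recall a short proof that allows shared coins.

Fix the coins so that a uniformly random permutation $f$ is inverted at a uniform target with probability at least $2/3$. Let $s_a(f)$ be the fraction of targets inverted with memory $a$. Run the inverter with this memory on $k=S'+1$ independent uniform targets, also evaluating $f$ on each output.

If $j$ values of $f$ are known before a run, that run succeeds with conditional probability at most $(j+Q'+1)/K\le k(Q'+1)/K$. Hence

$$(2/3)^k\le\sum_a\mathbb E\,s_a(f)^k\le2^{S'}\big(k(Q'+1)/K\big)^k,$$

which proves the bound.

If $\beta^*(S,Q)\ge\beta_0+\varepsilon$ along a subsequence, Theorem 3 yields inverters with $(S'+1)(Q'+1)=o(K)$, a contradiction. Theorem 1 supplies the matching lower bound on $\beta^*$.

(ii) Up to polylogarithmic factors, for every $\delta\in[0,1]$ there is a $(K^{1-\delta/3},K^\delta)$-inverter (Fiat and Naor, 1991) and a $(K^{3/2-\delta},K^\delta)$-inverter (Golovnev et al., 2023). Choose $\delta<q$ close enough to $q$ that the relevant memory exponent is below $s$. The implication (b)⇒(c) of Corollary 1 completes the proof. □
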